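\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\He}{\mathcal{H}_{\mathrm e}}
\newcommand{\ke}{k_{\mathrm e}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
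\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Neural tangent kernel interpolation learns the linear part}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide two-layer ReLU network without biases that interpolates noisy data on the sphere $\Sp$ is known to generalize poorly when $d$ is fixed. The odd part of such a network is a linear function, whose coefficient is proportional to the product of the two weight layers. We show that this coefficient survives the overfitting. If the target is a linear function plus an even $H^1$ function and $d\ge4$, the coefficient is $\sqrt n$-consistent and asymptotically normal. For uniform inputs, its asymptotic variance is at most $(d+1)/(d-3)$ times that of least squares with the even function known. The rate drops to $(n/\log n)^{1/2}$ for $d=3$, and to $\log n$, with a Cauchy limit, for $d=2$. For an arbitrary square-integrable target, the coefficient converges to a least squares projection under an explicit distortion of the input density.
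\end{abstract}

\section{Introduction}

Over-parametrized neural networks often predict well after fitting noisy labels exactly. Wide networks trained by gradient flow behave like kernel methods with the neural tangent kernel (NTK) \citep{jacot}, so much of the theory of this `benign overfitting' concerns the kernel interpolation
\[
\hat f_{\mathrm{inter}}=\argmin_{f\in\mathcal H}\norm{f}_{\mathcal H}\quad\text{subject to}\quad f(x_i)=y_i\quad(i=1,\dots,n)
\]
in a reproducing kernel Hilbert space (RKHS) $\mathcal H$.

When the dimension grows with $n$, the high-degree part of the kernel acts as a ridge penalty, and $\hat f_{\mathrm{inter}}$ can learn the low-degree part of the target \citep{liang,ghorbani,montanari}. In fixed dimension the results for standard kernels are negative. Interpolation is inconsistent for Laplace and Sobolev kernels \citep{rakhlin,buchholz}, for periodic kernels on grids \citep{beaglehole} and for ReLU neural kernels \citep{haas}; see \citep{yang,karhadkar} for other norms and spaces. Li, Zhang and Lin \citep{li} proved a lower bound $\Omega(n^{-\varepsilon})$, for every $\varepsilon>0$, under an embedding index condition. They deduced that an overfitted wide two-layer ReLU network on $\Sp$ generalizes poorly.

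The network in \citep{li} has no biases. Since $\max(u,0)-\max(-u,0)=u$, its odd part is linear, and the same holds for the NTK interpolation that describes it:
\begin{equation}\label{eq:odd}
\tfrac12\{\hat f_{\mathrm{inter}}(x)-\hat f_{\mathrm{inter}}(-x)\}=\ang{\hat b,x}.
\end{equation}
Up to a factor $2$, this is the function obtained by deleting the ReLUs from the trained network. The lower bounds above do not say how the error is divided between the even and odd parts. Is $\hat b$ ruined as well, or has the overfitted network learned the linear part of the target?

In this paper we answer the question by finding the limit law of $\hat b$ in every fixed dimension. For uniform inputs, a target $\ang{b^*,x}+g(x)$ with $g$ even and in $H^1$, and noise $\epsilon_i$ of variance $\sigma^2$, the result reads
\[
\begin{aligned}
d\ge4:&& n^{1/2}(\hat b-b^*)&\Rightarrow N(0,\eta_d\,\sigma^2d\,I),\qquad 1<\eta_d\le\frac{d+1}{d-3},\\
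d=3:&& (n/\log n)^{1/2}(\hat b-b^*)&\Rightarrow N(0,\eta_3\,\sigma^2d\,I),\\
d=2:&& (\log n)(\hat b-b^*)&\Rightarrow E|\epsilon_1-\epsilon_2|\cdot\mathcal C,
\end{aligned}
\]
where $\mathcal C$ is a standard bivariate Cauchy vector. Least squares applied to $y_i-g(x_i)$, with $g$ known, has asymptotic covariance $\sigma^2d\,I$. So for $d\ge4$, fitting all the noise increases the variance by a fraction of at most $4/(d-3)$. We also treat non-uniform inputs and targets whose odd part is not linear.

Throughout, $d\ge2$ is fixed and $D=d-1$. We write $\Rightarrow$ for convergence in law and use $O_P$, $o_P$ in the usual way. The operator and Frobenius norms of a matrix are $\norm{\cdot}$ and $\norm{\cdot}_F$. The constants $c,C>0$ do not depend on $n$ and may change from line to line.

\section{Preliminaries}

\subsection{The neural tangent kernel and its even part}

With $t=\ang{x,x'}$, the kernel of \citep[Section 4]{li} is
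\[
k_{\mathrm{NT}}(x,x')=\frac2\pi(\pi-\arccos t)\,t+\frac1\pi(1-t^2)^{1/2}=t+\frac1\pi\ke(x,x'),\qquad \ke=2t\arcsin t+(1-t^2)^{1/2}.
\]
The function $\ke$ is even in $t$. It is therefore a kernel on the projective space $\M=\Sp/\{\pm1\}$, a $D$-dimensional manifold with distance $\varrho=\arccos|t|$. We identify functions on $\M$ with even functions on $\Sp$. Near the diagonal,
\begin{equation}\label{eq:cusp}
\ke=\pi-\varrho+O(\varrho^2).
\end{equation}
The eigenfunctions of $\ke$ on $L^2(\M)$ are the spherical harmonics of even degree $\ell$. The eigenvalues $\gamma_\ell$ are positive, because all even Taylor coefficients of $\ke$ are positive. By \citep[Proposition 5]{bietti}, there is $c_0>0$ such that
\begin{equation}\label{eq:eig}
\gamma_\ell\sim c_0\,\ell^{-d}\qquad(\ell\to\infty,\ \ell\text{ even}).
\end{equation}
For $d=2$ this also follows by integrating the Fourier coefficients by parts. Hence the RKHS $\He$ of $\ke$ is the Sobolev space $H^{d/2}(\M)$ with an equivalent norm.

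\subsection{Kernel interpolation}

Let $(x_i,y_i)$, $i=1,\dots,n$, be i.i.d.\ copies of $(x,y)\in\Sp\times\R$, and let $f^*(x)=E(y\mid x)$.

\begin{assumption}[Design]\label{as:design}
The input $x$ has a positive $C^\infty$ density $p$ with respect to surface measure.
\end{assumption}

The image $z_i\in\M$ of $x_i$ has density $\bar p(x)=p(x)+p(-x)$. Let $X$ be the $n\times d$ matrix with rows $x_i^\T$, and put
\[
Y=(y_1,\dots,y_n)^\T,\qquad K=\big(\ke(z_i,z_j)\big)_{i,j},\qquad P=K^{-1}.
\]
The inverse exists almost surely, since the $z_i$ are distinct and $\He$ contains all smooth functions. The NTK matrix is $XX^\T+K/\pi$, so the vector in \eqref{eq:odd} is
\begin{equation}\label{eq:bhat}
\hat b=X^\T(XX^\T+K/\pi)^{-1}Y=(I/\pi+X^\T PX)^{-1}X^\T PY.
\end{equation}
The design will enter the limits through
\[
w_j(x)=2p(x)p(-x)\,\bar p(x)^{j/D-1},\qquad A_j=\int_{\Sp}w_j(x)\,xx^\T\dd x\qquad(j=1,2).
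\]

\subsection{The constant $\eta_d$}

For a locally finite set $Z\subset\R^D$ and $u\notin Z$, define $\Pi_u(Z)$ by
\begin{equation}\label{eq:Pi}
\frac1{\Pi_u(Z)}=\inf\Big\{2\sum_ja_j|u-u_j|-\sum_{j,l}a_ja_l|u_j-u_l|\Big\},\qquad \Pi_u(\emptyset)=0.
\end{equation}
The infimum is over finitely many $u_j\in Z$ and real weights with $\sum_ja_j=1$. It is the ordinary kriging variance for the linear variogram. The functional $\Pi_u$ is increasing in $Z$, and $\Pi_0(aZ)=\Pi_0(Z)/a$ for $a>0$.

Let $\cP$ be a Poisson process of unit intensity on $\R^D$. By \eqref{eq:Pi} and Lemma~\ref{lem:dual}, $\Pi_0(\cP)$ lies between two constant multiples of $1/\operatorname{dist}(0,\cP)$. Its moments of positive order less than $D$ are therefore finite.

\begin{definition}
For $u\in\R^D\setminus\{0\}$ let $q_u=\Pi_u(\cP\cup\{0\})\,\{\Pi_0(\cP\cup\{u\})-\Pi_0(\cP)\}$. Put
\[
\kappa_1=\begin{cases}1,&D=1,\\ E\,\Pi_0(\cP),&D\ge2,\end{cases}
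\qquad
\kappa_2=\begin{cases}\pi/2,&D=2,\\ E\,\Pi_0(\cP)^2+\int_{\R^D}E\,q_u\dd u,&D\ge3,\end{cases}
\]
and $\eta_d=\kappa_2/\kappa_1^2$ for $d\ge3$.
\end{definition}

\section{Theoretical Results}

\subsection{Main theorems}

The limit laws require two further conditions.

\begin{assumption}[Target]\label{as:target}
$f^*(x)=\ang{b^*,x}+g(x)$, where $b^*\in\R^d$ and $g\in H^1(\Sp)$ is even.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
The noise $\epsilon=y-f^*(x)$ is independent of $x$ and has variance $\sigma^2\in(0,\infty)$.
\end{assumption}

Assumption~\ref{as:target} holds for every function in the RKHS of $k_{\mathrm{NT}}$. It also holds for every finite two-layer ReLU network without biases.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:design}, \ref{as:target} and \ref{as:noise} hold.
\begin{enumerate}
\item[(i)] If $d\ge4$, then
\[
n^{1/2}(\hat b-b^*)\Rightarrow N\big(0,\ \eta_d\,\sigma^2A_1^{-1}A_2A_1^{-1}\big),\qquad\text{and}\qquad 1<\eta_d\le\frac{d+1}{d-3}.
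\]
\item[(ii)] If $d=3$, then $(n/\log n)^{1/2}(\hat b-b^*)\Rightarrow N(0,\ \eta_3\,\sigma^2A_1^{-1}A_2A_1^{-1})$.
\item[(iii)] If $d=2$, then $(\log n)(\hat b-b^*)\Rightarrow A_1^{-1}\zeta$, where
\[
Ee^{\mathrm i\ang{v,\zeta}}=\exp\Big\{-\frac\pi2\,E|\epsilon_1-\epsilon_2|\int_{\mathbb S^1}|\ang{v,x}|\,p(x)p(-x)\dd x\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:uniform}
For uniform inputs, $A_1^{-1}A_2A_1^{-1}=dI$, and $A_1^{-1}\zeta$ has characteristic function $\exp(-|v|\,E|\epsilon_1-\epsilon_2|)$. These are the formulas of the introduction. Under Gaussian noise, $\sigma^2d\,I$ is the Cram\'er--Rao bound even when $g$ is known. Thus $\hat b$ has asymptotic efficiency at least $(d-3)/(d+1)$ for $d\ge4$.

The proof also gives $E(|\hat b-b^*|^2\mid X)=O_P(n^{-1}\log n)$ for $d\ge3$. Even and odd functions are orthogonal under the uniform distribution, so the lower bound of \citep{li} is then due to the even part alone.
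\end{remark}

If the odd part of $f^*$ is not linear, the network cannot represent it. The next theorem says what $\hat b$ estimates in that case.

\begin{theorem}\label{thm:mis}
Suppose that Assumption~\ref{as:design} holds and $Ey^2<\infty$.
\begin{enumerate}
\item[(i)] In probability,
\[
\hat b\to b_p:=\argmin_{b\in\R^d}\int_{\Sp}\{f^*(x)-\ang{b,x}\}^2\,w_1(x)\dd x.
\]
\item[(ii)] Let $x$ be uniform, so that $b_p=d\,E(xy)$ is the coefficient of the best linear predictor. Suppose that the even part $g$ of $f^*$ is in $H^1(\Sp)$ and that $E[\{y-g(x)\}^2\mid x]$ is bounded. Then $\hat b-b_p$ is $O_P(n^{-1/2})$ for $d\ge4$, $O_P\{(n/\log n)^{-1/2}\}$ for $d=3$, and $O_P(1/\log n)$ for $d=2$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $p$ is even, then $w_1$ is proportional to $p^\beta$, where $\beta=d/(d-1)$ is the eigenvalue decay rate of $k_{\mathrm{NT}}$. Interpolation therefore gives dense regions more weight than least squares does.
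\end{remark}

\subsection{Discussion}

It is well known that this NTK has no odd harmonics above degree one \citep{basri,bietti}. Ju, Lin and Shroff \citep{ju} studied overfitted two-layer NTK models without biases in fixed dimension. They identified the learnable targets and gave an upper bound on the test error, whose noise term does not vanish as $n\to\infty$. That bound and the lower bounds of \citep{li,haas,yang} concern the whole function. We know of no earlier consistency result, rate or limit law for $\hat b$ with noisy labels in fixed dimension.

Formula \eqref{eq:bhat} is, up to the negligible term $I/\pi$, generalized least squares in a partially linear model on $\M$. The covariate is $x_i$, and given $z_i$ only its sign is random. Root-$n$ estimation in such models is classical when the nonparametric part is smoothed \citep{heckman,robinson} or removed by differencing with fixed weights \citep{yatchew}; see \citep{gilbert} for generalized least squares with a Gaussian process working covariance. Here there is no smoothing, and interpolation imposes weights that are unbounded and depend on the whole sample. Their tails cause the transitions at $d=2$ and $d=3$.

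Two aspects of the results have analogues elsewhere. Matching with a fixed number of neighbours also turns an inconsistent regression estimate into a consistent estimate of a functional, with a constant loss in variance \citep{abadie}. Shamir \citep{shamir} showed, in a high-dimensional linear model, that minimum-norm interpolation can converge to a reweighted least squares solution.

Our results depend on the network having two layers and no biases, since otherwise the odd part is not linear. They are limits as $n\to\infty$ with $d$ fixed and are not uniform in $d$. We have no closed form for $\eta_d$, and in the setting of Theorem~\ref{thm:mis}(ii) we prove a rate but no limit law.

\subsection{Proof sketch}

Let $r_i$ be the distance from $z_i$ to its nearest neighbour in $\M$. We first show that
\[
P_{ii}\ge c/r_i,\qquad P\preceq C\diag(1/r_1,\dots,1/r_n).
\]
The upper bound uses bump functions of radius comparable to $r_i$, a device from \citep{rakhlin,buchholz}. The matrix $P$ depends only on the $z_i$, and given the $z_i$ the signs of the $x_i$ are independent. It follows that $X^\T PX$ has order $\tr P$, while its counterpart $X^\T P\epsilon$ for the noise has order $\norm{P}_F$. The error of $\hat b$ therefore has order
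\[
\Big(\sum_ir_i^{-2}\Big)^{1/2}\Big/\sum_ir_i^{-1}.
\]
The variable $1/r_i$ has tail index $D$, which explains the three rates.

For the limit laws we show that the entries of $P$ are asymptotically determined by nearby points. This is a form of the screening effect in kriging \citep{stein}. It lets us pass to a Poisson process, in the manner of \citep{penrose}. For $D\le2$ the noise term is dominated by nearly antipodal pairs of inputs. Finally, $E\,\Pi_0^2$ is an exact power of the intensity of the Poisson process. Its derivative in the intensity bounds both $\var\Pi_0$ and $\int Eq_u\dd u$, and this gives the bound on $\eta_d$. Complete proofs are in the appendices.

\section{Application to neural networks}

Consider the network of \citep{li},
\[
f(x;\theta)=(2/m)^{1/2}\sum_{r=1}^ma_r\max(\ang{\omega_r,x},0).
\]
Half of the pairs $(a_r,\omega_r)$ are initialized with independent standard normal entries, and the other half are their copies with the sign of $a_r$ reversed. All parameters follow the gradient flow of the empirical square loss. The odd part of the network $\hat f^{\mathrm{NN}}_t$ at time $t$ is $\ang{\hat b^{\mathrm{NN}}_t,x}$, where
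\[
\hat b_t^{\mathrm{NN}}=(2m)^{-1/2}\sum_{r=1}^ma_r(t)\,\omega_r(t).
\]

\begin{proposition}[{\citep[Proposition 4.1]{li}}]
For fixed $n$, $\limsup_{t\to\infty}\sup_{x\in\Sp}|\hat f_t^{\mathrm{NN}}(x)-\hat f_{\mathrm{inter}}(x)|\to0$ in probability as $m\to\infty$.
\end{proposition}

Taking odd parts gives $|\hat b_t^{\mathrm{NN}}-\hat b|\le\sup_x|\hat f_t^{\mathrm{NN}}(x)-\hat f_{\mathrm{inter}}(x)|$. For each $n$, we can choose first $m$ and then $t$ so large that this is at most $1/n$ with probability at least $1-1/n$.

\begin{corollary}
If the width and then the training time are taken large enough, depending on $n$, Theorems~\ref{thm:main} and~\ref{thm:mis} hold with $\hat b_t^{\mathrm{NN}}$ in place of $\hat b$.
\end{corollary}

For example, let $x$ be uniform with $d\ge4$, and let $y$ be $\operatorname{sign}\ang{v,x}$ flipped independently with a fixed probability less than $1/2$. Then $g=0$ and $b_p$ is a positive multiple of $v$. The network memorizes every flipped label, yet the product of its layers recovers the direction of $v$ with error $O_P(n^{-1/2})$. The same holds for a single-index target $\psi(\ang{v,x})$ with $\psi$ Lipschitz and strictly increasing, under Assumption~\ref{as:noise}.

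\appendix

\section{Proofs}

\subsection{More preliminaries}

Write $\varrho_{ij}=\varrho(z_i,z_j)$. Let $r_i<r_i'$ be the distances from $z_i$ to its nearest and second nearest neighbours; almost surely there are no ties. Put $R=\diag(r_i)$, and $g[z]=(g(z_1),\dots,g(z_n))^\T$ for a function $g$ on $\M$. The normalizing sequences are
\[
t_n=\begin{cases}n^2\log n,&D=1,\\ n^{1+1/D},&D\ge2,\end{cases}
\qquad
s_n^2=\begin{cases}n^4,&D=1,\\ n^2\log n,&D=2,\\ n^{1+2/D},&D\ge3.\end{cases}
\]
The ratio $t_n/s_n$ is the rate in Theorem~\ref{thm:main}, and $t_n=o(s_n^2)$. By a \emph{modulus} we mean a bounded function $\vartheta:(0,1]\to[0,\infty)$ with $\vartheta(0+)=0$.

\begin{lemma}\label{lem:nn}
Under Assumption~\ref{as:design}, the following hold.
\begin{enumerate}
\item[(a)] $\max_ir_i^{-1}=O_P(n^{2/D})$, $\ E\sum_i(r_i+n^{-2})^{-2}=O(s_n^2)$, and $\sum_ir_i^{-2}=O_P(s_n^2)$.
\item[(b)] For every measurable $F\ge0$ and $a>0$,
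\[
\Pr\Big\{\sum_iF(x_i,y_i)/r_i>at_n\Big\}\le C\,EF(x,y)/a+C/n,
\]
where $C$ does not depend on $F$ or $a$.
\item[(c)] Let $\vartheta$ be a modulus. If $D\le2$, then $\sum_i\vartheta(r_i/r_i')r_i^{-2}=o_P(s_n^2)$. If $D=1$, then also $\sum_i\vartheta(r_i/r_i')r_i^{-1}=o_P(t_n)$.
\item[(d)] Let $v_D$ be the volume of the unit ball of $\R^D$. For bounded measurable $\phi$,
\[
(n^2\log n)^{-1}\sum_i\phi(z_i)\,r_i^{-D}\to v_D\int_\M\phi\,\bar p^{\,2}\quad\text{in probability}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Union bounds give
\begin{equation}\label{eq:tails}
\Pr(r_i\le t\mid x_i,y_i)\le Cnt^D,\qquad \Pr(r_i'\le t)\le(Cnt^D)^2.
\end{equation}
The first claim in (a) follows by summing over $i$, and the second by integrating the tail. Together they imply the third. With probability at least $1-C/n$ all $r_i$ exceed $n^{-3}$, and $E\{(r_i\vee n^{-3})^{-1}\mid x_i,y_i\}\le Ct_n/n$. Markov's inequality gives (b).

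For (c), let $a\in\{1,2\}$ and $\delta\in(0,1)$. Then
\[
\vartheta(r_i/r_i')\,r_i^{-a}\le r_i^{-a}\sup_{(0,\delta]}\vartheta+C(\delta r_i')^{-a}.
\]
By \eqref{eq:tails} and truncation at $n^{-3}$, the sum $\sum_i(r_i')^{-2}$ is $O_P(n^2)$ for $D=2$ and $O_P(n^3\log n)$ for $D=1$. Also $\sum_i1/r_i'=O_P(n^2)$ for $D=1$. Use (a) and (b), and let $\delta\to0$.

For (d), put $a_n=n^{-2}(\log n)^{-1/2}$ and
\[
U=\sum_{i\ne j}\phi(z_i)\,\varrho_{ij}^{-D}\,1\{a_n\le\varrho_{ij}^D\le1/n\}.
\]
With probability tending to one, no pair has $\varrho_{ij}^D<a_n$. The indices with $r_i^D>1/n$ contribute $O(n^2)$ to the sum in (d). Given $z_i$ and $z_j$, the probability that $j$ is not the nearest neighbour of $i$ is at most $Cn\varrho_{ij}^D$, so such pairs contribute $O_P(n^2)$ to $U$. Hence the sum in (d) is $U+O_P(n^2)$. Polar coordinates give $EU=\{v_D\int\phi\bar p^{\,2}+o(1)\}n^2\log n$. Finally, terms of $U$ with disjoint indices are independent, so $\var U\le C(n^2/a_n+n^3\log^2n)=o(n^4\log^2n)$.
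\end{proof}

We will use three standard identities. For a set $J$ of indices, let $P^{-J}$ be the inverse of the kernel matrix with the points in $J$ deleted. For $\alpha\in\R^n$ and $i\notin J$,
\begin{gather}
\alpha^\T P\alpha=\min\{\norm{F}_{\He}^2:F[z]=\alpha\},\qquad 1/P_{ii}=\min\{\alpha^\T K\alpha:\alpha_i=1\},\label{eq:var}\\
P_{ii}-P_{ii}^{-J}=P_{iJ}(P_{JJ})^{-1}P_{Ji}.\label{eq:schur}
\end{gather}
In particular, for $i\neq j$,
\begin{equation}\label{eq:offdiag}
P_{ij}^2=P_{jj}\big(P_{ii}-P_{ii}^{-\{j\}}\big).
\end{equation}
For $\varphi\in C_c^\infty(\R^D)$, $o\in\M$ and small $h>0$, define $\varphi_{o,h}$ on $\M$ by $\varphi_{o,h}(\exp_o(hu))=\varphi(u)$ in normal coordinates at $o$, and by zero elsewhere. We fix $\chi\in C_c^\infty(\R^D)$ that equals $1$ on $\{|u|\le1/4\}$ and is supported in $\{|u|<1/2\}$.

\subsection{The inverse kernel matrix}

The three lemmas of this subsection are deterministic.

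\begin{lemma}\label{lem:P}
For any distinct $z_1,\dots,z_n$ with $n\ge2$, we have $P_{ii}\ge c/r_i$ and $P\preceq CR^{-1}$. Consequently $\norm{P}\le C\max_ir_i^{-1}$, $\ \norm{P}_F^2\le C\sum_ir_i^{-2}$, and
\begin{equation}\label{eq:far}
\sum_{j\in J}r_jP_{ij}^2\le C\big(P_{ii}-P_{ii}^{-J}\big)\qquad(i\notin J).
\end{equation}
\end{lemma}

\begin{proof}
Let $j$ be the nearest neighbour of $i$. Taking $\alpha=e_i-e_j$ in the second formula of \eqref{eq:var} and using \eqref{eq:cusp} gives $1/P_{ii}\le Cr_i$.

The functions $\chi_{z_i,r_i}$ have disjoint supports. So $F=\sum_i\alpha_i\chi_{z_i,r_i}$ satisfies $F[z]=\alpha$, and
\[
\norm{F}_{H^a(\M)}^2\le C\sum_i\alpha_i^2\,r_i^{D-2a}
\]
for $a=0$ and $a=2d$. Interpolation of the linear map $\alpha\mapsto F$, from weighted $\ell^2$ spaces to Sobolev spaces, gives the same bound for $a=d/2$. There $D-2a=-1$, so \eqref{eq:var} yields $P\preceq CR^{-1}$. The norm bounds follow from the monotonicity of eigenvalues. Also $(P_{JJ})^{-1}\succeq R_{JJ}/C$, which together with \eqref{eq:schur} gives \eqref{eq:far}.
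\end{proof}

\begin{lemma}\label{lem:local}
Consider a sequence of finite configurations in $\M$, points $o_n\in\M$ and scales $h_n\to0$. Suppose that, in the coordinates $u\mapsto\exp_{o_n}(h_nu)$, their counting measures converge vaguely to that of a locally finite set $Z\subset\R^D$. If the point with index $i=i(n)$ converges to $u\in Z$, then
\[
h_nP_{ii}\to\Pi_u(Z\setminus\{u\}).
\]
\end{lemma}

\begin{proof}
Fix points $u_j\in Z\setminus\{u\}$ and weights $a_j$ as in \eqref{eq:Pi}. In the second formula of \eqref{eq:var}, put weight $1$ on the $i$th point and $-a_j$ on the point converging to $u_j$. The weights sum to zero, so the constant in \eqref{eq:cusp} cancels, and $\alpha^\T K\alpha/h_n$ converges to the expression in \eqref{eq:Pi}. Hence $\liminf h_nP_{ii}\ge\Pi_u(Z\setminus\{u\})$.

Conversely, let $\varphi\in C_c^\infty$ equal $1$ at $u$ and $0$ on $Z\setminus\{u\}$. Only finitely many points of $Z$ lie in its support. By adding $o(1)$ multiples of fixed small bumps at these points, we can make it exactly $1$ at the $i$th point and $0$ at all other points of the $n$th configuration. By \eqref{eq:var} and Lemma~\ref{lem:scale}, $\limsup h_nP_{ii}\le\cE(\varphi)$, where $\cE$ is defined in \eqref{eq:energy}. By Lemma~\ref{lem:dual}, the infimum of $\cE(\varphi)$ is $\Pi_u(Z\setminus\{u\})$.
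\end{proof}

Call $\{i,j\}$ a \emph{couple} if each is the nearest neighbour of the other, and define
\[
Q=\sum_{\text{couples }\{i,j\}}\frac{(e_i-e_j)(e_i-e_j)^\T}{2\varrho_{ij}}.
\]

\begin{lemma}\label{lem:pairs}
There is a modulus $\vartheta$, depending only on $d$, such that for $n\ge3$
\[
|2r_iP_{ii}-1|\le\vartheta(r_i/r_i'),\qquad \norm{P-Q}_F^2\le\sum_i\vartheta(r_i/r_i')\,r_i^{-2}.
\]
\end{lemma}

\begin{proof}
Put $S_i=\sum_{l:\,r_l\ge r_i}(P-Q)_{il}^2$. By symmetry, $\norm{P-Q}_F^2\le2\sum_iS_i$. Lemma~\ref{lem:P}, with $J$ the set of all indices other than $i$, shows that $r_iP_{ii}$ and $r_i^2S_i$ are bounded. It remains to prove that $r_iP_{ii}\to1/2$ and $r_i^2S_i\to0$ along any sequence of configurations with $r_i/r_i'\to0$.

Along such a sequence $r_i\to0$, and eventually $i$ forms a couple with its nearest neighbour $j$. At scale $r_i$ and in a suitable frame, the configuration converges to two points at distance $1$. Lemma~\ref{lem:local} gives $r_iP_{ii}\to1/2$ and $r_iP_{jj}\to1/2$. The test function $\chi_{z_i,r_i'}$ gives
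\[
0\le P_{ii}+2P_{ij}+P_{jj}\le C/r_i',
\]
so $r_iP_{ij}\to-1/2$. Thus the terms $l=i,j$ of $S_i$ are $o(r_i^{-2})$. Let $J$ be the set of all remaining indices. Lemma~\ref{lem:local} also gives $r_iP_{ii}^{-J}\to1/2$, so by \eqref{eq:far}
\[
r_i^2\sum_{l\in J:\,r_l\ge r_i}P_{il}^2\le r_i\sum_{l\in J}r_lP_{il}^2\le Cr_i\big(P_{ii}-P_{ii}^{-J}\big)\to0.\qedhere
\]
\end{proof}

\subsection{The efficiency bound}

\begin{proposition}\label{prop:eta}
For $D\ge3$, the constant $\kappa_2$ is finite and $1<\kappa_2/\kappa_1^2\le(D+2)/(D-2)$.
\end{proposition}

\begin{proof}
Write $\Pi=\Pi_0(\cP)$, $U_u=\Pi_0(\cP\cup\{u\})$ and $V_u=\Pi_u(\cP\cup\{0\})$. Add to $\cP$ an independent Poisson process of intensity $\delta$. By scaling, this multiplies $E\Pi^2$ by $(1+\delta)^{2/D}$. Let $B$ be a ball. Using monotonicity, and keeping only the event that exactly one new point falls in $B$, we get
\[
\{(1+\delta)^{2/D}-1\}\,E\Pi^2\ge\delta e^{-\delta|B|}\int_BE(U_u^2-\Pi^2)\dd u.
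\]
Divide by $\delta$, let $\delta\to0$, and then let $B$ increase to $\R^D$. This gives
\begin{equation}\label{eq:russo}
\int_{\R^D}E(U_u^2-\Pi^2)\dd u\le\frac2D\,E\Pi^2.
\end{equation}
Since $(U_u-\Pi)^2\le U_u^2-\Pi^2$, the Poincar\'e inequality in Lemma~\ref{lem:cited} gives $\var\Pi\le(2/D)E\Pi^2$. That is,
\[
\kappa_1^2\ge(1-2/D)\,E\Pi^2.
\]

The left side of \eqref{eq:offdiag} is symmetric in $i$ and $j$. Passing to the limit by Lemma~\ref{lem:local}, we find that $q_u=V_u(U_u-\Pi)=U_u\{V_u-\Pi_u(\cP)\}$. The reflection that exchanges $0$ and $u$ preserves the law of $\cP$. So $(q_u,U_u,V_u)$ and $(q_u,V_u,U_u)$ have the same law, and
\[
Eq_u\le\frac12E\Big\{q_u\Big(\frac{U_u}{V_u}+\frac{V_u}{U_u}\Big)\Big\}=E\Big(q_u\frac{U_u}{V_u}\Big)=E\{U_u(U_u-\Pi)\}\le E(U_u^2-\Pi^2).
\]
By \eqref{eq:russo}, $\kappa_2\le(1+2/D)E\Pi^2$, which proves the upper bound. The lower bound holds because $q_u\ge0$ and $\Pi$ is not constant.
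\end{proof}

\subsection{Laws of large numbers}

\begin{proposition}\label{prop:lln}
Let Assumption~\ref{as:design} hold and let $\phi$ be bounded and measurable on $\M$. In probability,
\begin{align}
t_n^{-1}\sum_iP_{ii}\,\phi(z_i)&\to\kappa_1\int_\M\phi\,\bar p^{\,1+1/D}\qquad(D\ge1),\label{eq:lln1}\\
s_n^{-2}\sum_i(P^2)_{ii}\,\phi(z_i)&\to\kappa_2\int_\M\phi\,\bar p^{\,1+2/D}\qquad(D\ge2).\label{eq:lln2}
\end{align}
\end{proposition}

\begin{proof}
\emph{The critical cases.} For $D=1$, Lemmas~\ref{lem:pairs} and~\ref{lem:nn}(c) allow us to replace $P_{ii}$ by $1/(2r_i)$ in \eqref{eq:lln1}. Lemma~\ref{lem:nn}(d) with $v_1=2$ then gives the claim.

For $D=2$, the same lemmas give $\norm{P-Q}_F=o_P(s_n)$, while $\norm{P}_F=O_P(s_n)$. So we may replace $P^2$ by $Q^2$ in \eqref{eq:lln2}. If $r_i<r_i'/2$, then $i$ belongs to a couple and $(Q^2)_{ii}=1/(2r_i^2)$. The other indices are negligible by Lemma~\ref{lem:nn}(c). Lemma~\ref{lem:nn}(d) with $v_2=\pi$ gives the claim.

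\emph{Proof of \eqref{eq:lln1} for $D\ge2$.} Put $h=n^{-1/D}$. Given $z_1\ne z_2$, the other sample points, seen at scale $h$ from $z_1$ and from $z_2$, converge in law to independent Poisson processes of intensities $\bar p(z_1)$ and $\bar p(z_2)$. Let $W_i=hP_{ii}\phi(z_i)$. By Skorokhod's representation and Lemma~\ref{lem:local}, $(W_1,W_2)$ converges in law to two independent copies of $\phi(z_1)\bar p(z_1)^{1/D}\Pi_0(\cP)$, with $\cP$ independent of $z_1$. Moreover $|W_1|\le Ch/r_1$, and by \eqref{eq:tails} the variable $h/r_1$ is bounded in $L^a$ for every $a<D$. Lemma~\ref{lem:elem}(b) now applies.

\emph{Proof of \eqref{eq:lln2} for $D\ge3$.} Fix $L>0$ and let
\[
W_i^L=h^2\phi(z_i)\sum_{j:\,\varrho_{ij}\le Lh}P_{ij}^2.
\]
By \eqref{eq:offdiag} and Lemma~\ref{lem:local}, $(W_1^L,W_2^L)$ converges in law to an i.i.d.\ pair. By scaling and the Mecke formula, the mean of the limit is
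\[
\int_\M\phi\,\bar p^{\,1+2/D}\Big\{E\,\Pi_0(\cP)^2+\int_{|u|\le L\bar p^{1/D}}Eq_u\dd u\Big\}.
\]
As $L\to\infty$, this tends to the right side of \eqref{eq:lln2}, which is finite by Proposition~\ref{prop:eta}.

To check uniform integrability, let $N$ be the number of sample points within $2Lh$ of $z_1$, and take $1<a<D/2$. We have $P_{1j}^2\le P_{11}P_{jj}\le C(r_1^{-2}+r_j^{-2})$. Jensen's inequality and the exchange of the indices $1$ and $j$ give $E|W_1^L|^a\le CE\{N^a(h/r_1)^{2a}\}$. This is bounded by H\"older's inequality, because all moments of $N$ are bounded. Thus Lemma~\ref{lem:elem}(b) applies to $W_i^L$.

It remains to bound the distant pairs. Let $J_i=\{j:\varrho_{ij}>Lh\}$. Counting each pair from the index with the smaller $r$ and using \eqref{eq:far},
\[
s_n^{-2}\sum_i\sum_{j\in J_i}P_{ij}^2\le2s_n^{-2}\sum_i\frac1{r_i}\sum_{j\in J_i}r_jP_{ij}^2\le\frac Cn\sum_i\frac h{r_i}\cdot h\big(P_{ii}-P_{ii}^{-J_i}\big).
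\]
Each summand on the right is at most $C(h/r_i)^2$, so it is uniformly integrable. By Lemma~\ref{lem:local}, its mean converges to
\[
E\,\frac{\Pi_0(\cP')-\Pi_0(\cP'\cap\{|u|\le L\})}{\operatorname{dist}(0,\cP')},\qquad \cP'=\bar p(z_1)^{-1/D}\cP.
\]
The infimum in \eqref{eq:Pi} is over finite subsets, so the numerator tends to zero as $L\to\infty$. Dominated convergence finishes the proof.
\end{proof}

\subsection{Final proof}

Let $\bar x(z)=E(x\mid z)=x\{p(x)-p(-x)\}/\bar p(x)$, which is a smooth function on $\M$. Write $X=\bar X+\tilde X$, where $\bar X$ has rows $\bar x(z_i)^\T$. Given $z_1,\dots,z_n$, the rows $\tilde x_i^\T$ of $\tilde X$ are independent, centred and bounded. By \eqref{eq:var} and Lemmas~\ref{lem:nn} and~\ref{lem:P},
\begin{equation}\label{eq:orders}
\tr(\bar X^\T P\bar X)\le C,\qquad \norm{P}=O_P(n^{2/D}),\qquad \norm{P}_F=O_P(s_n).
\end{equation}
Given $z$, the input takes the two values $\pm x$ with probabilities $p(\pm x)/\bar p(x)$. With $f^*_{\mathrm o}$ the odd part of $f^*$, it follows that
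\begin{equation}\label{eq:cov}
\cov(x,y\mid z)=\frac{4p(x)p(-x)}{\bar p(x)^2}\,x f^*_{\mathrm o}(x).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mis}(i)]
We claim that, in probability,
\begin{equation}\label{eq:XPY}
t_n^{-1}X^\T PY\to\kappa_1\int_{\Sp}w_1(x)\,xf^*(x)\dd x.
\end{equation}
By Lemma~\ref{lem:P} and the Cauchy--Schwarz inequality,
\[
|X^\T PY|^2\le C\Big(\sum_i1/r_i\Big)\Big(\sum_iy_i^2/r_i\Big).
\]
Apply this and Lemma~\ref{lem:nn}(b) to the labels $y\,1\{|y|>L\}$, and let $L\to\infty$. Since the right side of \eqref{eq:XPY} is continuous in $y\in L^2$, it suffices to treat bounded $y$.

Let $\bar y(z)=E(y\mid z)$ and $\tilde Y=Y-\bar y[z]$. For any $F\in\He$,
\begin{equation}\label{eq:split}
\bar y[z]^\T P\,\bar y[z]\le2\norm{F}_{\He}^2+C\sum_i(\bar y-F)(z_i)^2/r_i.
\end{equation}
As $\He$ is dense in $L^2(\M)$, Lemma~\ref{lem:nn}(b) shows that the left side is $o_P(t_n)$. With \eqref{eq:orders} and the Cauchy--Schwarz inequality, this gives $X^\T PY=\tilde X^\T P\tilde Y+o_P(t_n)$. By Lemma~\ref{lem:elem}(a), applied conditionally on the $z_i$,
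\[
\tilde X^\T P\tilde Y=\sum_iP_{ii}\cov(x_i,y_i\mid z_i)+O_P(s_n).
\]
Now use \eqref{eq:lln1} and \eqref{eq:cov}. An integral over $\M$ is half the integral over $\Sp$, and the even part of $f^*$ does not contribute to $\int w_1xf^*$. This proves \eqref{eq:XPY}.

Taking the coordinates of $x$ as labels in \eqref{eq:XPY} gives
\begin{equation}\label{eq:XPX}
t_n^{-1}X^\T PX\to\kappa_1A_1,
\end{equation}
and $A_1$ is positive definite. By \eqref{eq:bhat}, $\hat b\to A_1^{-1}\int w_1xf^*=b_p$.
\end{proof}

The next lemma shows that the even part of the target has no effect on the limit laws.

\begin{lemma}\label{lem:even}
Under Assumption~\ref{as:design}, if $g\in H^1(\M)$, then $X^\T Pg[z]=o_P(s_n)$.
\end{lemma}

\begin{proof}
Let $F$ be the projection of $g$ on the harmonics of degree at most $n^{1/D}$. Then $\norm{F}_{\He}^2\le Cn^{1-1/D}$ and $\norm{g-F}_{L^2}^2\le Cn^{-2/D}$. Inequality \eqref{eq:split} for $g$ and Lemma~\ref{lem:nn}(b) give $g[z]^\T Pg[z]=O_P(t_nn^{-2/D})$. By \eqref{eq:orders}, $|\bar X^\T Pg[z]|^2=O_P(t_n)$. Given the $z_i$, the second moment of $\tilde X^\T Pg[z]$ is at most
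\[
C|Pg[z]|^2\le C\norm{P}\,g[z]^\T Pg[z]=O_P(t_n).
\]
Since $t_n=o(s_n^2)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bounds on $\eta_d$ are Proposition~\ref{prop:eta}. With $\epsilon=(\epsilon_1,\dots,\epsilon_n)^\T$, formula \eqref{eq:bhat} gives
\begin{equation}\label{eq:err}
\hat b-b^*=(I/\pi+X^\T PX)^{-1}\big(X^\T P\epsilon+X^\T Pg[z]-b^*/\pi\big).
\end{equation}
By \eqref{eq:orders}, $\norm{P\bar X}_F^2\le C\norm{P}=o_P(s_n^2)$. Given the $z_i$, the mean of $\norm{P\tilde X}_F^2$ is at most $C\norm{P}_F^2$. Together with \eqref{eq:XPX} and Lemma~\ref{lem:even}, these bounds yield $E(|\hat b-b^*|^2\mid X)=O_P(s_n^2/t_n^2)$, as used in Remark~\ref{rem:uniform}, and
\begin{equation}\label{eq:linearized}
\frac{t_n}{s_n}(\hat b-b^*)=(\kappa_1A_1)^{-1}\,s_n^{-1}\tilde X^\T P\epsilon+o_P(1).
\end{equation}

\emph{The case $D\ge2$.} Here $\norm{P}=o_P(s_n)$, so $\norm{P^2}_F\le\norm{P}\norm{P}_F=o_P(s_n^2)$. Fix $v\in\R^d$ and let $\alpha=P\tilde Xv$. Lemma~\ref{lem:elem}(a) with $B=P^2$, followed by \eqref{eq:lln2} and \eqref{eq:cov}, gives
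\[
s_n^{-2}|\alpha|^2=s_n^{-2}\sum_i(P^2)_{ii}\var(\ang{v,x_i}\mid z_i)+o_P(1)\to\kappa_2\,v^\T A_2v.
\]
Given the $z_i$, each $\alpha_j$ is a weighted sum of independent, bounded, centred variables. The conditional mean of $\sum_j\alpha_j^4$ is therefore at most $C\sum_j\{(P^2)_{jj}\}^2\le C\norm{P^2}_F^2$, and hence $\max_j|\alpha_j|=o_P(s_n)$. The noise is i.i.d.\ and independent of $\alpha$, so Lindeberg's theorem gives
\[
s_n^{-1}\alpha^\T\epsilon\Rightarrow N(0,\sigma^2\kappa_2\,v^\T A_2v).
\]
By \eqref{eq:linearized} and the Cram\'er--Wold device, (i) and (ii) follow.

\emph{The case $D=1$.} Now $s_n=n^2$. Lemmas~\ref{lem:pairs} and~\ref{lem:nn}(c) give $\norm{P-Q}_F=o_P(n^2)$. By Lemma~\ref{lem:elem}(a), we may replace $P$ by $Q$ in \eqref{eq:linearized}.

Call a pair \emph{opposite} if $\ang{x_i,x_j}<0$, and put $G_{ij}=(x_i-x_j)(\epsilon_i-\epsilon_j)/2$. Since $\bar x$ is Lipschitz, $\tilde x_i-\tilde x_j=x_i-x_j+O(\varrho_{ij})$, and this is $O(\varrho_{ij})$ unless the pair is opposite. Distinct couples are disjoint, so
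\begin{equation}\label{eq:pairsum}
n^{-2}\tilde X^\T Q\epsilon=\sum_{\text{opposite couples}}\frac{G_{ij}}{n^2\varrho_{ij}}+O_P(n^{-3/2}).
\end{equation}
By \eqref{eq:tails}, the terms with $n^2\varrho_{ij}>L$ have total second moment at most
\[
Cn^{-4}E\sum_ir_i^{-2}1\{r_i>Ln^{-2}\}\le C/L.
\]

The expected number of triples with $\varrho_{ij},\varrho_{il}\le Ln^{-2}$ is $O(1/n)$. So, with probability tending to one, every pair with $n^2\varrho_{ij}\le L$ is a couple. The same estimate verifies the second condition of Lemma~\ref{lem:cited}(c). That lemma, applied to continuity sets, shows that the points $(n^2\varrho_{ij},G_{ij})$ of the opposite pairs converge on $[0,L]\times\R^2$ to a Poisson process. There are asymptotically $n^2/2$ pairs, and an arc of radius $un^{-2}$ has length $2un^{-2}$. The limiting intensity is therefore the image of
\[
\mathrm du\otimes p(x)p(-x)\dd x\otimes\Pr(\epsilon_1-\epsilon_2\in\mathrm de)
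\]
under $(u,x,e)\mapsto(u,ex)$. Hence the sum of the terms of \eqref{eq:pairsum} with $n^2\varrho_{ij}\le L$ has the limiting characteristic function
\[
v\mapsto\exp\Big[-\int_{\mathbb S^1}\int_0^LE\Big\{1-\cos\frac{(\epsilon_1-\epsilon_2)\ang{v,x}}u\Big\}\dd u\;p(x)p(-x)\dd x\Big].
\]
Let $L\to\infty$ and use $\int_0^\infty\{1-\cos(a/u)\}\dd u=\pi|a|/2$. We conclude that \eqref{eq:pairsum} converges in law to $\zeta$. As $\kappa_1=1$, this proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mis}(ii)]
For uniform inputs $\tilde X=X$. Let $e$ be the vector with entries $y_i-g(x_i)-\ang{b_p,x_i}$. Given the $z_i$, these are independent and centred, with bounded variances. Formula \eqref{eq:err} holds with $b_p$ and $e$ in place of $b^*$ and $\epsilon$. By \eqref{eq:XPX} and Lemma~\ref{lem:even}, it suffices to prove that $X^\T Pe=O_P(s_n)$. By Lemma~\ref{lem:elem}(a), this reduces to
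\begin{equation}\label{eq:goal}
\sum_iP_{ii}\,\phi(z_i)=O_P(s_n),
\end{equation}
where $\phi$ is a coordinate of $x\{f^*_{\mathrm o}(x)-\ang{b_p,x}\}$. This function is bounded and has mean zero.

To have finite moments, put $\tau=n^{-2}$ and $B=(K+\tau I)^{-1}$. Then $0\preceq P-B\preceq\tau P^2$. Replacing $P$ by $B$ therefore changes the sum in \eqref{eq:goal} by $O_P(\tau s_n^2)=O_P(s_n)$.

Let $F=\sum_iB_{ii}\phi(z_i)$. By rotation invariance, $E(B_{ii}\mid z_i)$ is constant, so $EF=0$. Let $F_j$ be the same statistic computed without the $j$th point. Identity \eqref{eq:offdiag} holds for $B$ as well, and it gives
\[
F-F_j=\sum_i\phi(z_i)B_{ij}^2/B_{jj}.
\]
By the Cauchy--Schwarz inequality,
\[
(F-F_j)^2\le C\{(B^2)_{jj}/B_{jj}\}^2\le C(B^3)_{jj}/B_{jj}.
\]
Put $R_\tau=R+\tau I$. Lemma~\ref{lem:P} gives $K+\tau I\succeq cR_\tau$, so $B^{1/2}R_\tau B^{1/2}\preceq CI$. The first step of its proof gives $1/B_{jj}\le C(r_j+\tau)$. Therefore
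\[
\sum_j(F-F_j)^2\le C\tr(B^3R_\tau)=C\tr\big(B\,B^{1/2}R_\tau B^{1/2}B\big)\le C\tr B^2\le C\sum_i(r_i+\tau)^{-2}.
\]
The Efron--Stein inequality and Lemma~\ref{lem:nn}(a) give $\var F=O(s_n^2)$, which proves \eqref{eq:goal}.
\end{proof}

\section{Auxiliary results}

\subsection*{The limiting energy}

Define $c_*>0$ by $|u|=c_*(2\pi)^{-D}\int_{\R^D}(1-\cos\ang{\xi,u})|\xi|^{-d}\dd\xi$. For $a\in L^2(\R^D;\mathbb C)$ with $a(-\xi)=\overline{a(\xi)}$, let
\[
f_a(u)=\{c_*(2\pi)^{-D}\}^{1/2}\int_{\R^D}(e^{\mathrm i\ang{\xi,u}}-1)\,|\xi|^{-d/2}a(\xi)\dd\xi.
\]
The map $a\mapsto f_a$ is injective. With the squared norm $\cE(f_a)=\norm{a}_{L^2}^2$, these functions form the RKHS $\mathcal B$ of the kernel $|u|+|u'|-|u-u'|$, the covariance of L\'evy's Brownian motion. We extend $\cE$ by ignoring additive constants. For $\varphi\in H^{d/2}(\R^D)$,
\begin{equation}\label{eq:energy}
\cE(\varphi)=c_*^{-1}(2\pi)^{-D}\int_{\R^D}|\xi|^d\,|\hat\varphi(\xi)|^2\dd\xi.
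\end{equation}
Also $\cE(f(\cdot/L))=\cE(f)/L$. The functions $\varphi-\varphi(0)$ with $\varphi\in C_c^\infty$ are dense in $\mathcal B$: approximate $a$ by elements of $C_c^\infty(\R^D\setminus\{0\})$, and use the density of $C_c^\infty$ in $H^{d/2}$.

\begin{lemma}\label{lem:dual}
For a locally finite $Z\subset\R^D$ and $u\notin Z$,
\[
\Pi_u(Z)=\inf\{\cE(\varphi):\varphi\in C_c^\infty(\R^D),\ \varphi(u)=1,\ \varphi=0\text{ on }Z\}.
\]
\end{lemma}

\begin{proof}
We may take $u=0$. The expression in \eqref{eq:Pi} is the squared norm of the functional $f\mapsto\sum_ja_jf(u_j)$ on $\mathcal B$. Applying this functional to $1-\varphi$ proves `$\le$', and in particular $\Pi_0(Z)<\infty$.

For a finite set $Z'\subset Z$, Hilbert space duality gives $\Pi_0(Z')=\min\{\cE(f):f\in\mathcal B,\ f=1\text{ on }Z'\}$. Let $Z'$ increase to $Z$ and take a weak limit of the minimizers. We obtain $f\in\mathcal B$ with $f=1$ on $Z$ and $\cE(f)\le\Pi_0(Z)$.

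Multiplication by $\chi$ is bounded on $\mathcal B$. Indeed, the part of $f_a$ coming from $|\xi|\le1$ has each derivative bounded by $C\norm{a}_{L^2}$ on the support of $\chi$. The rest is a constant plus a function in $H^{d/2}$, both of size at most $C\norm{a}_{L^2}$. By scaling, multiplication by $\chi_L=\chi(\cdot/L)$ has the same norm for every $L$.

If $F=\varphi-\varphi(0)$ with $\varphi\in C_c^\infty$, then $\chi_LF-F=\varphi(0)(1-\chi_L)$ for large $L$, and this has energy $O(1/L)$. By density, $\chi_LF\to F$ for every $F\in\mathcal B$. Hence $\cE(\chi_L(1-f))\to\cE(f)$.

The function $\chi_L(1-f)$ lies in $H^{d/2}$, has compact support, equals $1$ at $0$ and vanishes on $Z$. Mollify it, and correct its values at the finitely many relevant points by small multiples of bumps. This changes the energy arbitrarily little and proves `$\ge$'.
\end{proof}

\begin{lemma}\label{lem:scale}
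For $\varphi\in C_c^\infty(\R^D)$, we have $h\norm{\varphi_{o,h}}_{\He}^2\to\cE(\varphi)$ as $h\to0$, uniformly in $o\in\M$.
\end{lemma}

\begin{proof}
By rotation invariance, the norm depends neither on $o$ nor on the frame. Let $\nu_h$ be the spectral measure of $-h^2\Delta_\M$ for the vector $h^{-D/2}\varphi_{o,h}$, and let $\nu$ be that of $-\Delta_{\R^D}$ for $\varphi$. By the small-time asymptotics of the heat kernel, the Laplace transforms of $\nu_h$ converge to that of $\nu$. Differentiation in normal coordinates shows that each moment of $\nu_h$ is bounded as $h\to0$. So $\int t^a\dd\nu_h\to\int t^a\dd\nu$ for every $a\ge0$. The eigenvalue of $-\Delta_\M$ in degree $\ell$ is $\ell(\ell+D-1)$, so \eqref{eq:eig} gives
\[
h\norm{\varphi_{o,h}}_{\He}^2\to c_0^{-1}\int t^{d/2}\dd\nu=(c_*/c_0)\,\cE(\varphi).
\]

It remains to check that $c_0=c_*$. Take $\varphi\ne0$ and $F_h=(-h^2\Delta_\M)^d\varphi_{o,h}$, and compute the limit of $h^{-2D-1}\iint\ke\,F_h\otimes F_h$ in two ways. By \eqref{eq:eig}, it equals $c_0\int t^{3d/2}\dd\nu$. On the other hand, $F_h$ has mean zero, and in scaled coordinates it converges uniformly to $F=(-\Delta)^d\varphi$. By \eqref{eq:cusp} and the definition of $c_*$, the limit equals
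\[
-\iint|u-u'|\,F(u)F(u')\dd u\dd u'=c_*\int t^{3d/2}\dd\nu.\qedhere
\]
\end{proof}

\subsection*{Probabilistic tools}

\begin{lemma}\label{lem:elem}
\begin{enumerate}
\item[(a)] Let $(U_i,V_i)$ be independent pairs of centred variables with $|U_i|\le C$ and $EV_i^2\le C$, and let $B$ be a fixed symmetric matrix. Then $U^\T BV$ has mean $\sum_iB_{ii}E(U_iV_i)$ and variance at most $C'\norm{B}_F^2$.
\item[(b)] For each $n$, let $W_1,\dots,W_n$ be exchangeable. Suppose that $W_1$ is uniformly integrable in $n$, and that $(W_1,W_2)$ converges in law to two independent copies of $W$. Then $n^{-1}\sum_iW_i\to EW$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the diagonal terms are independent, and off-diagonal terms that belong to different unordered pairs are uncorrelated. In (b), clip the variables at $\pm L$. The mean of the clipped average converges, and its variance tends to zero. Uniform integrability then allows $L\to\infty$.
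\end{proof}

The last lemma collects published results.

\begin{lemma}\label{lem:cited}
\begin{enumerate}
\item[(a)] \emph{(Mecke formula and Poincar\'e inequality \citep[Theorems 4.1 and 18.7]{last}.)} For measurable $G\ge0$ and square-integrable $F(\cP)$,
\[
E\sum_{u\in\cP}G(u,\cP\setminus\{u\})=\int EG(u,\cP)\dd u,\qquad \var F(\cP)\le\int E\{F(\cP\cup\{u\})-F(\cP)\}^2\dd u.
\]
\item[(b)] \emph{(Efron--Stein inequality \citep[Theorem 3.1]{blm}.)} Let $F$ and $F_1,\dots,F_n$ be square-integrable functions of $n$ independent variables, where $F_j$ does not depend on the $j$th variable. Then $\var F\le\sum_jE(F-F_j)^2$.
\item[(c)] \emph{(Poisson limit for pairs \citep{silverman}.)} Let $W_i$ be i.i.d., and let $I_n$ be symmetric indicator functions. If $\binom n2EI_n(W_1,W_2)\to\lambda$ and $n^3E\{I_n(W_1,W_2)I_n(W_1,W_3)\}\to0$, then $\sum_{i<j\le n}I_n(W_i,W_j)$ converges in law to a Poisson variable with mean $\lambda$.
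\end{enumerate}
\end{lemma}

\end{document}
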